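# A Short Proof of the Functional Bahadur Representation for the Smoothing-Spline Log-Hazard Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hao, Lin, and Zhao (2020) stated a functional Bahadur representation for a penalized likelihood estimator of the log-hazard function under right censoring. We give a short proof for the smoothing spline, that is, the maximizer over the whole Sobolev space. We assume independent censoring, a positive probability of remaining at risk throughout the study, a log-hazard in the Sobolev space, and a bandwidth satisfying $h\to0$ and $nh^2\to\infty$. The proof uses one identity, concavity, and second moments, and it gives a smaller remainder. The original theorem is printed for a maximizer over a B-spline space, and in that form it is false for some of the parameters it allows. For splines of order greater than the penalty order, with bounded mesh ratio and vanishing mesh, the same proof shows that the representation holds exactly when its linear approximation is close enough to the spline space.

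*Key words and phrases:* Concavity; Functional Bahadur representation; Penalized likelihood; Right-censored data; Smoothing splines.

## 1. Introduction

Survival times are often right censored, and their distribution is commonly described by the hazard function. When no parametric form is credible, the log-hazard can be estimated by maximizing a likelihood with a roughness penalty; see Anderson and Senthilselvan (1980) and O'Sullivan (1988). Convergence rates for such estimators are given by Cox and O'Sullivan (1990), Gu (2013), and Huang and Su (2021).

Confidence intervals and tests require more than a rate. Shang and Cheng (2013) developed a functional Bahadur representation (FBR) for smoothing-spline regression, which expresses the estimation error as the penalized score plus a remainder. Recent versions for other regression models appear in Cho and Liu (2026) and Mostafaiy and Dawood (2026). Hao, Lin, and Zhao (2020), hereafter HLZ, gave an FBR for the log-hazard as their main result (their Theorem 2). They reach it through a consistency lemma, a concentration inequality for a Hilbert-space-valued empirical process indexed by a Sobolev ball, and a theorem on the convergence rate. We know of no other proof for this model.

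None of these three steps is needed. We expand the penalized likelihood around the linear approximation that the FBR proposes. The gradient at that point is described by one explicit function, whose $L_2$ norm is of second order. Concavity then places the maximizer nearby. The only probability used is the calculation of second moments, and no eigenvalue asymptotics enter. Existence, consistency, and the rate all follow from the same argument.

Several ingredients have a long history. Comparison with the maximizer of a quadratic approximation goes back to Silverman (1982) and is used for rates by Cox and O'Sullivan (1990) and Gu (2013, Chapter 9). Localization by concavity is treated by Hjort and Pollard (1993), and is applied to penalized splines, including hazard estimators, by Huang and Su (2021). Closest in method are the deterministic bounds of Bach (2010), Ostrovskii and Bach (2021), and Spokoiny (2026). Spokoiny obtains remainders that are quadratic in the score, without empirical processes, when the random part of the log-likelihood is linear in the parameter. Under censoring it is not linear. However, the nonlinearity enters only through the proportion at risk, which multiplies the integrand pointwise and can be controlled by its variance.

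The theorem of HLZ cannot be proved exactly as printed. Its estimator lies in a finite-dimensional B-spline space, whereas its score is defined in the whole Sobolev space. The distance between the linear approximation and the spline space can exceed the stated remainder, and we give a counterexample. We therefore prove the FBR for the smoothing spline, over the whole range of bandwidths allowed by HLZ. For B-spline spaces contained in the Sobolev space, with bounded mesh ratio and vanishing mesh, we show that this distance is the only obstruction.

Section 2 sets out the model. Section 3 states the FBR for the smoothing spline, and Section 4 treats B-spline estimators. Section 5 concludes. The proofs are in the Appendix, where Sections A.1–A.3 contain the entire proof of the FBR.

## 2. Preliminaries

### 2.1 Notation and Methodology

Let $T$ and $C$ be the survival and censoring times. We observe $n$ independent copies $(Y_i,\Delta_i)$ of $Y=\min(T,C)$ and $\Delta=I(T\le C)$. On the study period $\mathbb I=[0,1]$, the hazard of $T$ is $e^{g_0}$. The fixed function $g_0$ belongs to the Sobolev space $\mathcal H^m$ of functions $g$ with $g,\ldots,g^{(m-1)}$ absolutely continuous and $g^{(m)}\in L_2(\mathbb I)$, where $m\ge1$ is an integer. Put
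$$
S(t)=P(Y\ge t),\qquad S_n(t)=\frac1n\sum_{i=1}^nI(Y_i\ge t),
$$
$$
N_i(t)=\Delta_iI(Y_i\le t),\qquad M_i(t)=N_i(t)-\int_0^tI(Y_i\ge s)e^{g_0(s)}\,ds .
$$
Integrals without limits are over $\mathbb I$. The letter $c$ denotes positive constants that do not depend on $n$, the smoothing parameter, or the number of knots. We use two conditions.

**(A1)** Each $M_i$ is a mean-zero martingale on $\mathbb I$, as is the case when $T$ and $C$ are independent.

**(A2)** $S(1)>0$.

The weight $w=e^{g_0}S$ is then bounded away from zero and infinity, and $\int w\,dt=EN_1(1)\le1$. For bounded, measurable, nonrandom $f$, the variance formula for counting-process martingales (Fleming and Harrington, 2011, Chapter 2) gives
$$
E\int f\,dM_i=0,\qquad E\Big(\int f\,dM_i\Big)^2=\int f^2w\,dt. \tag{2.1}
$$

With $J(f,g)=\int f^{(m)}g^{(m)}\,dt$, the penalized log-likelihood is
$$
l_{n,\lambda}(g)=\frac1n\sum_{i=1}^n\int g\,dN_i-\int e^{g}S_n\,dt-\frac\lambda2J(g,g).
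$$
We write $\lambda=h^{2m}$, with $h\in(0,1]$ nonrandom. For a closed linear subspace $\Psi$ of $\mathcal H^m$, let $\hat g_\Psi$ be the maximizer of $l_{n,\lambda}$ over $\Psi$. The smoothing spline is $\hat g_{n,\lambda}=\hat g_{\mathcal H^m}$.

### 2.2 Reproducing Kernel Hilbert Space

Following HLZ, let $V(f,g)=\int fgw\,dt$ and give $\mathcal H^m$ the inner product
$$
\langle f,g\rangle_\lambda=V(f,g)+\lambda J(f,g).
$$
The corresponding norms satisfy $\|f\|_V\le\|f\|_\lambda$. For a closed subspace $U$, let $P_U$ be the orthogonal projection onto $U$, and set
$$
\kappa(U)=\sup\{\|f\|_\infty:f\in U,\ \|f\|_\lambda\le1\}.
$$
The Sobolev inequality $\|f\|_\infty^2\le c\{\|f\|_2^2+J(f,f)\}$, rescaled to subintervals of length $b$, becomes
$$
\|f\|_\infty^2\le c\{b^{-1}\|f\|_2^2+b^{2m-1}J(f,f)\},\qquad 0<b\le1. \tag{2.2}
$$
Taking $b=h$ gives
$$
\kappa(\mathcal H^m)\le ch^{-1/2}. \tag{2.3}
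$$
By the Riesz theorem, there are $K_t$ and $W_\lambda g$ in $\mathcal H^m$ such that $\langle K_t,f\rangle_\lambda=f(t)$ and $\langle W_\lambda g,f\rangle_\lambda=\lambda J(g,f)$ for all $f\in\mathcal H^m$. The penalized score at $g_0$ is
$$
Z_n=\mathcal S_{n,\lambda}(g_0)=\xi_n-W_\lambda g_0,\qquad \xi_n=\frac1n\sum_{i=1}^n\int K_t\,dM_i(t).
$$

**Remark 1.** HLZ give their conditions (C1)–(C3) and their proofs in a supplement that we have not consulted. However, (A1) and (A2) both follow from statements in their main text. They assert (A1) just before their Theorem 2, and their property $(P_2)$ is (2.3), which forces (A2). To see this, apply (2.3) to $f(t)=\{1-(1-t)/(Lh)\}_+^m$ to obtain $1\le c\{LS(1-Lh)+L^{1-2m}\}$. If $S(1)=0$, letting $h\to0$ and then $L\to\infty$ gives a contradiction.

## 3. The FBR

Define
$$
r_n=(nh)^{-1/2}+h^m,\qquad a_n=h^{-1/2}\{(nh)^{-1}+h^{2m}\}.
$$
Theorem 2 of HLZ concerns a spline space $\Psi$ of dimension $O(n^v)$, with $0<v<1/2$. It assumes that
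$$
\frac{\log\log n}{nh^2}\to0,\qquad \lambda\{n^{(1-v)/2}+n^{vm}\}\to0, \tag{3.1}
$$
and asserts that
$$
\|\hat g_\Psi-g_0-\mathcal S_{n,\lambda}(g_0)\|_\lambda=O_p(\alpha_n), \tag{3.2}
$$
where
$$
\alpha_n=n^{-1/2-vm}+n^{-vm}r_n+a_n+h^{-(6m-1)/(4m)}n^{-1/2}(\log\log n)^{1/2}r_n .
$$

Our proof rests on two lemmas. The first contains all the probability. Put $\rho_n=S_n/S$ and $\varepsilon_n=\|\rho_n-1\|_V$.

**Lemma 1.** *(Second Moments). Under (A1)–(A2), every nonrandom closed subspace $U$ of $\mathcal H^m$ satisfies*
$$
E\|P_U\xi_n\|_\lambda^2\le\kappa(U)^2/n .
$$
*Moreover, $\|Z_n\|_\lambda=O_p(r_n)$, $\varepsilon_n=O_p(n^{-1/2})$, and $S_n(1)\to S(1)$ in probability.*

The second lemma holds for each fixed sample.

**Lemma 2.** *(Deterministic Bound). Assume (A2). Let $\Psi\neq\{0\}$ be a closed subspace of $\mathcal H^m$, and put $z=P_\Psi(g_0+Z_n)-g_0$. Suppose that $S_n(1)>0$, $\|z\|_\infty\le1$, and $\kappa(\Psi)\beta<1$, where*
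$$
\beta=\frac{15}{S_n(1)}\,\|z\|_\infty\,(\|z\|_\lambda+2\varepsilon_n).
$$
*Then $\hat g_\Psi$ exists, is unique, and satisfies $\|\hat g_\Psi-g_0-z\|_\lambda\le\beta$.*

For $\Psi=\mathcal H^m$ we have $z=Z_n$, and the two lemmas give the main result.

**Theorem 1.** *(FBR). Assume (A1)–(A2), $h\to0$, and $nh^2\to\infty$. With probability tending to one, the smoothing spline $\hat g_{n,\lambda}$ exists and is unique, and*
$$
\|\hat g_{n,\lambda}-g_0-\mathcal S_{n,\lambda}(g_0)\|_\lambda=O_p(a_n).
$$
*In particular, (3.1) implies (3.2) for $\Psi=\mathcal H^m$.*

Under these conditions $h^{-1/2}r_n\to0$, so $a_n=o(r_n)$. Theorem 1, Lemma 1, and (2.3) therefore give the rate and consistency.

**Corollary 1.** *(Convergence Rate). Under the conditions of Theorem 1, $\|\hat g_{n,\lambda}-g_0\|_\lambda=O_p(r_n)$ and $\|\hat g_{n,\lambda}-g_0\|_\infty=o_p(1)$.*

**Remark 2.** Only one of the four terms of $\alpha_n$ remains, and this matters for inference. By (2.3), a remainder of order $o_p(n^{-1/2})$ is negligible on the pointwise scale $(nh)^{-1/2}$. We have $a_n=o(n^{-1/2})$ exactly when $nh^3\to\infty$ and $nh^{4m-1}\to0$. These are the bandwidth conditions in the normality theorem of HLZ. By contrast, $\alpha_n=o(n^{-1/2})$ requires $nh^{4-1/(2m)}/\log\log n\to\infty$.

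## 4. The FBR for B-Spline Estimators

### 4.1 A Necessary and Sufficient Condition

Let $\Psi_n$ be the space of splines of fixed order $k$ (degree $k-1$) with nonrandom simple interior knots. Let $\delta$ be the length of the longest knot interval.

**(A3)** $k\ge m+1$, $\delta\to0$, and the ratio of the longest to the shortest knot interval is bounded.

The requirement $k\ge m+1$ makes $\Psi_n$ a subspace of $\mathcal H^m$. HLZ print $k=m$, a case discussed in Remark 3. Define
$$
D_n=\inf_{f\in\Psi_n}\|g_0+\mathcal S_{n,\lambda}(g_0)-f\|_\lambda .
$$
No estimator with values in $\Psi_n$ can have a remainder smaller than $D_n$. The penalized likelihood estimator essentially attains this bound.

**Theorem 2.** *(FBR on a Spline Space). Assume (A1)–(A3), $h\to0$, and $nh^2\to\infty$. With probability tending to one, $\hat g_{\Psi_n}$ exists and is unique, and*
$$
D_n\le\|\hat g_{\Psi_n}-g_0-\mathcal S_{n,\lambda}(g_0)\|_\lambda\le\{1+o_p(1)\}D_n+O_p(a_n).
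$$
*Consequently, (3.2) holds for $\Psi_n$ if and only if $D_n=O_p(\alpha_n)$.*

### 4.2 The Number of Knots

The next two results bound $D_n$. They are not used in the proofs of Theorems 1 and 2. The first concerns the usual order $k=2m$, which gives cubic splines when $m=2$.

**Proposition 1.** *(Upper Bound). Assume (A1)–(A3), with $k=2m$. Then*
$$
D_n=O_p\big(\delta^m+n^{-1/2}\delta^{m-1/2}h^{-m}\big).
$$

**Proposition 2.** *(Lower Bound). Assume (A1)–(A2). Let $\Psi_n$ be any nonrandom linear space of piecewise polynomials of dimension at most $q$, where $q=o(n)$ is a positive integer. If $\Psi_n\not\subset\mathcal H^m$, take the derivatives in $J$ piecewise. Then*
$$
1/D_n=O_p\big\{(n/q)^{1/2}(1+hq)^m\big\}.
$$

When $q$ is of order $1/\delta$ and $\delta\le h$, this lower bound matches the second term in Proposition 1. We now apply both bounds at the rate-optimal bandwidth for $m=2$.

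**Corollary 2.** *Assume (A1)–(A2). Let $m=2$, $h=n^{-1/5}$, and $0<v<2/5$, so that (3.1) holds.*

*(i) If $v\ge7/20$, then (3.2) holds for cubic splines satisfying (A3) with $\delta=O(n^{-v})$.*

*(ii) If $1/25<v<7/20$, then (3.2) fails for every estimator with values in a nonrandom spline space of dimension $O(n^v)$, whatever its order and knots.*

Part (ii) is a counterexample to the printed theorem, for every $g_0\in\mathcal H^2$. It includes $v=1/5$, the value used in the simulations of HLZ. It is consistent with the known distinction between penalized splines with few and with many knots; see Claeskens, Krivobokova, and Opsomer (2009) and Huang and Su (2021).

**Remark 3.** A spline of order $k=m$ belongs to $\mathcal H^m$ only if it is a polynomial. If derivatives are instead taken piecewise, the penalty vanishes on $\Psi_n$, and $D_n\ge h^m\|g_0^{(m)}+Z_n^{(m)}\|_2$. Suppose that $g_0^{(m)}\ne0$ and $r_n\to0$. Choose a smooth $\psi$ with compact support in $(0,1)$ and $\int g_0^{(m)}\psi\,dt\neq0$. Because $\int Z_n^{(m)}\psi\,dt=\pm\int Z_n\psi^{(m)}dt=o_p(1)$, we have $D_n\ge ch^m$ with probability tending to one. For $m=2$ and $h=n^{-1/5}$, this contradicts (3.2) for every $v>0$. Thus, the order of the splines has to be raised.

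## 5. Conclusion

For the smoothing-spline estimator of the log-hazard, the FBR follows from concavity and second moments under (A1)–(A2), $h\to0$, and $nh^2\to\infty$. For spline spaces satisfying (A3), the same argument adds only the unavoidable term $D_n$. Our counterexample concerns the representation (3.2). We make no claim about whether the confidence intervals and tests of HLZ can be justified by other means when there are few knots.

## Appendix

### A.1 Proof of Lemma 1

Let $(e_j)$ be an orthonormal basis of $U$. By the reproducing property,
$$
\sum_je_j(t)^2=\|P_UK_t\|_\lambda^2=\sup_{f\in U,\ \|f\|_\lambda\le1}f(t)^2\le\kappa(U)^2 .
$$
Hence, by (2.1) and $\int w\,dt\le1$,
$$
E\|P_U\xi_n\|_\lambda^2=\sum_jE\Big(\frac1n\sum_{i=1}^n\int e_j\,dM_i\Big)^2=\frac1n\int\sum_je_j^2\,w\,dt\le\frac{\kappa(U)^2}{n}.
$$
With $U=\mathcal H^m$, (2.3) gives $\|\xi_n\|_\lambda=O_p\{(nh)^{-1/2}\}$. The Cauchy–Schwarz inequality gives $|\lambda J(g_0,f)|\le h^mJ(g_0,g_0)^{1/2}\|f\|_\lambda$, so $\|W_\lambda g_0\|_\lambda\le ch^m$. Thus, $\|Z_n\|_\lambda=O_p(r_n)$.

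Finally, $S_n(t)$ has mean $S(t)$ and variance at most $S(t)/n$. Therefore, $E\varepsilon_n^2\le1/\{nS(1)\}$, and $S_n(1)\to S(1)$ in probability. ∎

### A.2 Proof of Lemma 2

The point $g_0+z$ belongs to $\Psi$. For $u\in\Psi$, put
$$
F(u)=l_{n,\lambda}(g_0+z+u)-l_{n,\lambda}(g_0+z).
$$
Since $n^{-1}\sum_idN_i=n^{-1}\sum_idM_i+\rho_nw\,dt$,
$$
F(u)=\langle Z_n,u\rangle_\lambda-\lambda J(z,u)+\int\{u-e^z(e^u-1)\}\rho_nw\,dt-\frac\lambda2J(u,u).
$$
By the definition of $z$, $\langle Z_n,u\rangle_\lambda=\langle z,u\rangle_\lambda$. The first two terms therefore sum to $V(z,u)$, and we obtain the identity
$$
F(u)=V(R,u)-\int e^z(e^u-1-u)\rho_nw\,dt-\frac\lambda2J(u,u), \tag{A.1}
$$
where
$$
R=z-(e^z-1)\rho_n=-(e^z-1-z)-(e^z-1)(\rho_n-1).
$$

For $|x|\le1$, we have $x^2/(2e)\le e^x-1-x\le x^2$ and $|e^x-1|\le2|x|$. Hence,
$$
\|R\|_V\le\|z\|_\infty(\|z\|_\lambda+2\varepsilon_n)=S_n(1)\beta/15 .
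$$
On the ball $B=\{u\in\Psi:\|u\|_\lambda\le1/\kappa(\Psi)\}$, we have $\|u\|_\infty\le1$. Because $\rho_n\ge S_n(1)$, $e^z\ge e^{-1}$, and $2e^2<15$, the integral in (A.1) is at least $S_n(1)\|u\|_V^2/15$ there. Also, $S_n(1)/15\le1/2$. Thus,
$$
F(u)\le\frac{S_n(1)}{15}\,\|u\|_\lambda\,(\beta-\|u\|_\lambda),\qquad u\in B. \tag{A.2}
$$

The function $F$ is continuous, and it is strictly concave because $S_n\ge S_n(1)>0$. A continuous concave function attains its maximum on a closed ball of a Hilbert space, by weak compactness. Let $\hat u$ maximize $F$ on $B$. Since $F(\hat u)\ge F(0)=0$, (A.2) gives $\|\hat u\|_\lambda\le\beta<1/\kappa(\Psi)$. Thus, $\hat u$ is interior to $B$, and strict concavity makes it the unique maximizer on all of $\Psi$. It follows that $\hat g_\Psi=g_0+z+\hat u$. ∎

### A.3 Proof of Theorem 1

Take $\Psi=\mathcal H^m$, so that $z=Z_n$. The assumptions give
$$
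h^{-1/2}r_n=(nh^2)^{-1/2}+h^{m-1/2}\to0 .
$$
By Lemma 1, (2.3), and $n^{-1/2}\le r_n$,
$$
\|z\|_\infty=O_p(h^{-1/2}r_n)=o_p(1),\qquad \beta=O_p(h^{-1/2}r_n^2),\qquad \kappa(\mathcal H^m)\beta=O_p(h^{-1}r_n^2)=o_p(1).
$$
Lemma 2 therefore applies with probability tending to one, and $h^{-1/2}r_n^2\le2a_n$. Lastly, (3.1) implies $h\to0$ and $nh^2\to\infty$, and $a_n\le\alpha_n$. ∎

### A.4 Proof of Theorem 2

We use two standard properties of splines under (A3). They are stated in Huang and Su (2021, Propositions 2.1 and 2.2); see also Schumaker (1981, Theorem 6.25 and Corollary 6.26). First, some $g_n\in\Psi_n$ satisfies
$$
\|g_n-g_0\|_2\le c\delta^m,\qquad\|g_n-g_0\|_\infty\le c\delta^{m-1/2},\qquad J(g_n,g_n)\le c .
$$
Second, $\|f\|_\infty\le c\delta^{-1/2}\|f\|_2$ for all $f\in\Psi_n$. With $b=\max(h,\delta)$, these properties and (2.3) give
$$
\|g_n-g_0\|_\lambda\le cb^m,\qquad\kappa(\Psi_n)\le cb^{-1/2},\qquad\kappa(\Psi_n)(b^m+r_n)\to0 .
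$$

Take $\Psi=\Psi_n$ in Lemma 2, and write
$$
z=(g_n-g_0)+P_{\Psi_n}(g_0-g_n+Z_n).
$$
The second term belongs to $\Psi_n$ and has norm $O_p(b^m+r_n)$. Hence, $\|z\|_\infty=o_p(1)$, $\|z\|_\lambda=O_p(b^m+r_n)$, and $\kappa(\Psi_n)\beta=o_p(1)$. Lemma 2 applies with probability tending to one. Since $D_n=\|z-Z_n\|_\lambda$, it gives
$$
D_n\le\|\hat g_{\Psi_n}-g_0-Z_n\|_\lambda\le D_n+\beta .
$$

It remains to bound $\beta$. We have $\|z\|_\lambda+2\varepsilon_n\le D_n+O_p(r_n)$, so
$$
\beta\le O_p(1)\|z\|_\infty D_n+O_p(r_n)\|z\|_\infty .
$$
Use $\|z\|_\infty=o_p(1)$ in the first term, and $\|z\|_\infty\le ch^{-1/2}\{D_n+O_p(r_n)\}$ in the second. Because $h^{-1/2}r_n\to0$, the result is $\beta\le o_p(1)D_n+O_p(a_n)$. The final assertion follows from $a_n\le\alpha_n$. ∎

### A.5 Proof of Proposition 1

We show that functions orthogonal to $\Psi_n$ are small. This idea is used for low-dimensional approximations by Gu and Kim (2002).

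Take $n$ large enough that there are at least $m$ knot intervals. For $f\in\mathcal H^m$, let $\Pi f$ minimize $J(g,g)$ among the functions $g\in\mathcal H^m$ that agree with $f$ at all knots, including $0$ and $1$. This minimizer is the natural interpolating spline of order $2m$ (Wahba, 1990, Chapter 1), so $\Pi f\in\Psi_n$. Minimality gives $J(\Pi f,d)=0$ whenever $d\in\mathcal H^m$ vanishes at the knots. In particular, neither $\Pi f$ nor $f-\Pi f$ has a larger penalty than $f$.

On a union of $m$ consecutive knot intervals, Rolle's theorem gives a zero of each derivative of $f-\Pi f$ of order $0,\ldots,m-1$. Integrating $m$ times from these zeros, and covering $\mathbb I$ by such unions with bounded overlap, we obtain
$$
\|f-\Pi f\|_V\le c\delta^mJ(f,f)^{1/2}. \tag{A.3}
$$

Let $\phi\in\Psi_n^\perp$ with $\|\phi\|_\lambda=1$, so that $J(\phi,\phi)\le h^{-2m}$. Then
$$
0=\langle\phi,\Pi\phi\rangle_\lambda=\|\Pi\phi\|_\lambda^2+V(\phi-\Pi\phi,\Pi\phi).
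$$
Together with (A.3), this gives $\|\Pi\phi\|_\lambda\le\|\phi-\Pi\phi\|_V\le c(\delta/h)^m$, and hence $\|\phi\|_V\le c(\delta/h)^m$. Applying (2.2) with $b=\delta$ yields $\kappa(\Psi_n^\perp)\le c\delta^{m-1/2}h^{-m}$. By Lemma 1,
$$
\|P_{\Psi_n^\perp}\xi_n\|_\lambda=O_p(n^{-1/2}\delta^{m-1/2}h^{-m}).
$$

For the nonrandom part, use $\langle\Pi g_0,\phi\rangle_\lambda=0$ and $J(\Pi g_0,\phi-\Pi\phi)=0$ to write
$$
\langle g_0-W_\lambda g_0,\phi\rangle_\lambda=V(g_0,\phi)=V(g_0-\Pi g_0,\phi)-\lambda J(\Pi g_0,\Pi\phi).
$$
Its absolute value is at most $c\delta^m+ch^m\|\Pi\phi\|_\lambda\le c\delta^m$. Thus, $\|P_{\Psi_n^\perp}(g_0-W_\lambda g_0)\|_\lambda\le c\delta^m$. The proposition follows because $D_n=\|P_{\Psi_n^\perp}(g_0-W_\lambda g_0+\xi_n)\|_\lambda$. ∎

### A.6 Proof of Proposition 2

Let $\mathcal T$ be the span of $\cos(j\pi t)$, $0\le j\le2q$. By Parseval's identity and the Cauchy–Schwarz inequality,
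$$
\|\phi\|_\lambda\le c(1+hq)^m\|\phi\|_V,\qquad\|\phi\|_\infty\le cq^{1/2}\|\phi\|_V,\qquad\phi\in\mathcal T. \tag{A.4}
$$
Require that $V(g_0,\phi)=0$ and that $\langle f,\phi\rangle_\lambda=0$ for all $f\in\Psi_n$. These are at most $q+1$ linear constraints on a space of dimension $2q+1$. Hence, they are satisfied by some nonrandom $V$-orthonormal functions $\phi_1,\ldots,\phi_q\in\mathcal T$. Put
$$
X_j=n^{-1/2}\sum_{i=1}^n\int\phi_j\,dM_i,\qquad\phi=\sum_{j=1}^qX_j\phi_j .
$$
For every $f\in\Psi_n$,
$$
\langle g_0+Z_n-f,\phi\rangle_\lambda=V(g_0,\phi)+\langle\xi_n,\phi\rangle_\lambda=n^{-1/2}\sum_jX_j^2 .
$$
The Cauchy–Schwarz inequality remains valid with piecewise derivatives. Together with (A.4), it gives
$$
D_n\ge c\,n^{-1/2}(1+hq)^{-m}\Big(\sum_jX_j^2\Big)^{1/2}. \tag{A.5}
$$

For each $j$, the variables $\int\phi_j\,dM_i$ are independent, with mean zero and variance one. They are bounded by $cq^{1/2}=o(n^{1/2})$. By Lindeberg's theorem, $X_{j_n}$ converges in distribution to $N(0,1)$ for any sequence $j_n\le q$.

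Fix $\eta>0$. If $\sum_jX_j^2<q\eta^2/2$, then at least half of the $|X_j|$ are at most $\eta$. Markov's inequality therefore gives
$$
\limsup_{n\to\infty}P\Big(\sum_jX_j^2<q\eta^2/2\Big)\le2\limsup_{n\to\infty}\max_{j\le q}P(|X_j|\le\eta)\le2\eta .
$$
Thus, $q/\sum_jX_j^2=O_p(1)$, and (A.5) completes the proof. ∎

### A.7 Proof of Corollary 2

Here, $\lambda=n^{-4/5}$ and $nh^2=n^{3/5}$, so (3.1) holds for $0<v<2/5$. Also, $r_n=2n^{-2/5}$, and $\alpha_n$ has the exact order
$$
n^{-2/5-2v}+n^{-5/8}(\log\log n)^{1/2}.
$$

For (i), Proposition 1 gives $D_n=O_p(n^{-2v}+n^{-1/10-3v/2})$. This is $O_p(n^{-5/8})$ when $v\ge7/20$, so Theorem 2 applies.

For (ii), use Proposition 2 with $q$ of order $n^v$. The lower bound on $D_n$ has order $n^{(v-1)/2}$ if $v\le1/5$, and order $n^{-1/10-3v/2}$ if $v\ge1/5$. For $1/25<v<7/20$, its ratio to $\alpha_n$ tends to infinity. Hence, $D_n/\alpha_n\to\infty$ in probability, and (3.2) fails. ∎

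## References

Anderson, J. and Senthilselvan, A. (1980). Smooth estimates for the hazard function. *J. R. Statist. Soc. B* **42**, 322-327.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4**, 384-414.

Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

Claeskens, G., Krivobokova, T. and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika* **96**, 529-544.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18**, 1676-1695.

Fleming, T. R. and Harrington, D. P. (2011). *Counting Processes and Survival Analysis.* Wiley.

Gu, C. (2013). *Smoothing Spline ANOVA Models*, 2nd edition. Springer.

Gu, C. and Kim, Y.-J. (2002). Penalized likelihood regression: general formulation and efficient approximation. *Can. J. Statist.* **30**, 619-628.

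Hao, M., Lin, Y. and Zhao, X. (2020). Nonparametric inference for right-censored data using smoothing splines. *Statist. Sinica* **30**, 153-173.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

Mostafaiy, B. and Dawood, M. A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.* **15**, 326-391.

O'Sullivan, F. (1988). Fast computation of fully automated log-density and log-hazard estimators. *SIAM J. Sci. Statist. Comp.* **9**, 363-379.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley.

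Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41**, 2608-2638.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10**, 795-810.

Spokoiny, V. (2026). Estimation in high-dimensional SLS models: finite sample expansions and sharp risk bounds. arXiv:2404.14227, version of December 2026.

Wahba, G. (1990). *Spline Models for Observational Data.* SIAM.
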